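\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Scheduling with Predictions, Two Jobs at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier can suggest which medical images to read first, but the true
urgency of a case emerges only after a radiologist has spent some time on it.
Cho, Henderson and Shmoys modeled this situation as a single-machine scheduling
problem and proved that a threshold rule minimizes the expected weighted sum of
completion times.

We give a short, self-contained proof of their theorem. The excess of a
schedule over the offline optimum is a sum over pairs of jobs, and a table with
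three rows shows that the rule minimizes the expectation of every term. The
proof uses no interchange argument, induction or earlier scheduling theorem. It
covers randomized policies that choose their opening order adaptively, and it
gives the optimal value in closed form.
\end{abstract}

\section{Introduction}

Consider a radiologist whose worklist has been ranked by an imperfect
classifier. Partway through a case, she discovers that it is routine. She can
finish it, and perhaps keep an urgent patient waiting. Or she can set it aside
and open the next case, which may turn out to be routine as well. Cho,
Henderson and Shmoys \cite{chs} showed that she should open the next case when
its probability of being urgent exceeds an explicit constant $\beta$. The
optimality of this \textit{$\beta$-threshold rule} is the main theorem of their
paper \cite[Theorem~3]{chs}.

The constant $\beta$ depends neither on the length of the worklist nor on the
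number of cases already set aside. This prompts the question behind the present
paper: \textit{can the rule be proved optimal by looking at just two jobs?}

It can. We charge each pair of jobs for the delay that they cause one another,
less the delay that they would cause in the best offline schedule. Under any
policy, the expected charge is at least a product of two nonnegative factors,
one for each job. Opening the job that is more likely to be urgent first
minimizes both factors at once, and the threshold rule attains the resulting
bound for every pair.

\paragraph{Related Work}
The proof in \cite{chs} takes the sorted opening order as given and appeals to
Schrage's theorem \cite{schrage} to rule out preempting urgent jobs. It then
locates the last decision at which a supposedly optimal policy departs from the
rule. For each of the two kinds of departure, it follows the schedule forward,
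rearranges a block of work, and evaluates the expected change in cost. Our
proof never modifies a schedule and needs neither preliminary reduction.

Counting by pairs also appears in \cite[Section~4.1]{chs}, where it is used to
evaluate the rule after optimality has been established. Shen, Vitercik and
Wikum \cite{svw} carry this evaluation over to calibrated predictors.
Part~(ii) of our proof is essentially the same calculation. What we add is
part~(i), a matching lower bound for each pair under every policy, which makes
the interchange argument unnecessary. The decomposition into pairwise delays is
itself standard. It gives a familiar proof of Smith's rule \cite{smith}, and it
is a basic tool in non-clairvoyant scheduling \cite{mpt}, preemptive stochastic
scheduling \cite{mv} and scheduling with obligatory tests \cite{del,buld}. The
last two works also enumerate the ways in which two two-stage jobs can
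interleave, in order to bound competitive ratios.

The theorem can also be viewed as an instance of the optimality of index
policies \cite{sevcik,gittins,weiss}; Levi, Magnanti and Shaposhnik \cite{lms}
give a related index rule for scheduling with testing. To take that route, one
proves an index theorem, computes the index of each job state, and compares the
indices. Even the short proofs of the index theorem need an auxiliary
construction, such as the prevailing charges of Weber \cite{weber} or the
inductive elimination of states of Tsitsiklis \cite{tsitsiklis}; see \cite{st}
for a survey. None of this is used below.

Section~\ref{sec:formulation} sets up the model, and Section~\ref{sec:beta}
states the rule and contains the entire proof. Section~\ref{sec:extensions}
records two further settings that the proof covers, and
Section~\ref{sec:discussion} discusses its limits.

\section{Problem Formulation}\label{sec:formulation}

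We keep the notation of \cite{chs}.

\paragraph{Problem Data}
A single machine must process $n$ jobs of unit length, all present at time $0$.
Job $j$ has a hidden weight $w_j$, equal to $\omega_0$ if the job is urgent and
to $\omega_1$ if it is not, where $\omega_0>\omega_1>0$. Independently across
jobs, each job is urgent with probability $\rho$ and receives a predicted
label. The label is wrong with probability $\varepsilon_0\le 1/2$ for an urgent
job and $\varepsilon_1\le 1/2$ for a non-urgent job.

The labels are visible at time $0$, and we condition on them throughout. The
weights are then independent, and Bayes' rule gives the probabilities
$p_j=\mathbb{P}(w_j=\omega_0)$. Because both error rates are at most $1/2$,
listing the jobs labeled urgent first, with ties in any order, gives
\[
  p_1\ge p_2\ge\dots\ge p_n .
\]
Independence and this ordering are all that we use. In particular, we do not
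need the condition $\omega_1<\omega_0(1-\alpha)$ of \cite[Assumption~1]{chs}.

\paragraph{Model}
Fix $\alpha\in(0,1)$. Each job is processed in two uninterrupted steps.
\textit{Opening} the job takes $\alpha$ units of time and ends at its
\textit{$\alpha$-point}, when its weight is revealed. \textit{Finishing} the
job takes the other $1-\alpha$ units and may be postponed. Whenever the machine
is free, a policy either opens an unopened job or finishes an open one. The
policy is non-anticipating: it may base its choice on the history so far and on
random coins independent of the weights, but not on unrevealed weights. It may
open jobs in any order and may set aside jobs of either type.

\paragraph{Objective}
Write $C_j$ for the time at which job $j$ is completed. A policy is optimal if
it minimizes $\mathbb{E}\bigl(\sum_j w_jC_j\bigr)$. A policy that is optimal
for every vector of labels is also optimal on average over the labels.

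\paragraph{Example}
Take $n=2$, $\alpha=1/2$, $\omega_0=5$ and $\omega_1=1$, and suppose that job
$1$ has been opened and found non-urgent. In hindsight, the best schedule costs
$w_2+2$. Finishing job $1$ now costs $1+2w_2$, an excess of $w_2-1$. Running
all of job $2$ first costs $\frac32w_2+2$, an excess of $w_2/2$. The second
choice is better in expectation exactly when $p_2>1/4$. We will see that the
general problem amounts to making this comparison once for each pair.

\section{The $\beta$-Threshold Rule: Optimality Pair by Pair}\label{sec:beta}

Algorithm~\ref{alg:beta} is the rule of \cite{chs}, written as a single pass
through the jobs. Its threshold is
\[
  \beta=\frac{\alpha}{1-\alpha}\cdot\frac{\omega_1}{\omega_0-\omega_1}.
\]

\begin{algorithm}[ht]
\caption{The $\beta$-threshold rule of Cho, Henderson and Shmoys}
\label{alg:beta}
\begin{algorithmic}[1]
\For{$k=1,\dots,n$}
  \State if $p_k\le\beta$, finish all jobs currently set aside, in any order
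  \State open job $k$; finish it if it is urgent, and otherwise set it aside
\EndFor
\State finish all jobs still set aside, in any order
\end{algorithmic}
\end{algorithm}

Guided by the example, define
\[
  g_j=\min\bigl(\mathbb{E}(w_j)-\omega_1,\ \alpha\,\mathbb{E}(w_j)\bigr).
\]
Since $\mathbb{E}(w_j)=\omega_1+(\omega_0-\omega_1)p_j$, we have
$g_1\ge\dots\ge g_n\ge0$. The threshold decides which term is the minimum:
\begin{equation}\label{eq:threshold}
  \alpha\,\mathbb{E}(w_j)<\mathbb{E}(w_j)-\omega_1
  \iff \alpha\omega_1<(1-\alpha)(\omega_0-\omega_1)p_j
  \iff p_j>\beta .
\end{equation}

\begin{theorem}[Cho, Henderson and Shmoys]\label{thm:main}
No non-anticipating policy has a smaller value of
$\mathbb{E}\bigl(\sum_j w_jC_j\bigr)$ than the $\beta$-threshold rule.
\end{theorem}

\begin{proof}
Let $D_{ij}$ be the amount of work done on job $i$ by time $C_j$, and define
the \textit{regret} of a pair of distinct jobs by
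\[
  R_{ij}=R_{ji}=w_jD_{ij}+w_iD_{ji}-\min(w_i,w_j).
\]
One of $D_{ij}$ and $D_{ji}$ equals $1$, so $R_{ij}\ge0$. Since
$C_j=1+\sum_{i\ne j}D_{ij}$,
\begin{equation}\label{eq:pairs}
  \sum_j w_jC_j=\sum_j w_j+\sum_{i<j}\min(w_i,w_j)+\sum_{i<j}R_{ij}.
\end{equation}
Only the last sum depends on the policy. It therefore suffices to fix $i<j$ and
show that
\begin{equation}\label{eq:goal}
  \mathbb{E}(R_{ij})\ge(1-p_i)\,g_j
\end{equation}
under every policy, with equality under the rule.

Of the two jobs $i$ and $j$, let $a$ be the one opened first and $b$ the other.
When $a$ is non-urgent, $w_a=\min(w_a,w_b)=\omega_1$, and the three possible
orders of the pair's remaining steps give the following regrets, whatever other
work is done in between.
\begin{center}
\begin{tabular}{clccl}
\toprule
row & order after opening $a$ & $D_{ab}$ & $D_{ba}$
    & $R_{ij}$ when $w_a=\omega_1$\\
\midrule
1 & finish $a$, open $b$, finish $b$ & $1$ & $0$ & $w_b-\omega_1$\\
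2 & open $b$, finish $b$, finish $a$ & $\alpha$ & $1$ & $\alpha w_b$\\
3 & open $b$, finish $a$, finish $b$ & $1$ & $\alpha$
  & $\alpha w_b+(1-\alpha)(w_b-\omega_1)$\\
\bottomrule
\end{tabular}
\end{center}

\begin{enumerate}[(i)]
\item \textit{Every policy satisfies \eqref{eq:goal}.}
Condition on the policy's coins and on all weights other than $w_i$ and $w_j$.
This leaves the joint distribution of $w_i$ and $w_j$ unchanged. The policy
chooses which of the two jobs to open first before seeing either weight, so $a$
and $b$ are now fixed.

With probability $1-p_a$, job $a$ is non-urgent. In that event, whether $a$ is
finished before $b$ is opened is settled without seeing $w_b$. Hence either
row~1 occurs for both values of $w_b$, and the regret is $w_b-\omega_1$, or it
occurs for neither, and the regret is at least $\alpha w_b$. Either way, its
mean over $w_b$ is at least $g_b$. When $a$ is urgent, the regret is at least
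$0$. The conditional expectation of $R_{ij}$ is thus at least
\[
  (1-p_a)\,g_b\ \ge\ (1-p_i)\,g_j ,
\]
because $p_a\le p_i$ and $g_b\ge g_j\ge 0$. Averaging over the conditioning
gives \eqref{eq:goal}.

\item \textit{The rule attains equality.}
Here $a=i$ and $b=j$. If $i$ is urgent, it is finished before $j$ is opened, so
$R_{ij}=w_j-\min(\omega_0,w_j)=0$. Suppose that $i$ is non-urgent. If
$p_j\le\beta$, the rule finishes $i$ before opening $j$, and row~1 gives regret
$w_j-\omega_1$. If $p_j>\beta$, then $p_k>\beta$ for all $k\le j$, so $i$ is
still set aside when $j$ is opened. An urgent $j$ is finished at once, so row~3
can occur only if $w_j=\omega_1$, and the regret is $\alpha w_j$ in both
remaining rows. By \eqref{eq:threshold}, the mean over $w_j$ is $g_j$ in either
case. Hence $\mathbb{E}(R_{ij})=(1-p_i)\,g_j$.\qedhere
\end{enumerate}
\end{proof}

The proof also identifies the optimal value. If the weights were known, running
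the jobs without preemption from heaviest to lightest would make every regret
zero. The first two sums on the right of \eqref{eq:pairs} therefore add up to
the offline optimum $\mathsf{OPT}$, and part~(ii) gives the following formula.

\begin{corollary}\label{cor:value}
The minimum expected cost is
$\mathbb{E}(\mathsf{OPT})+\sum_{i<j}(1-p_i)\,g_j$.
\end{corollary}

Each term has a plain meaning. The factor $1-p_i$ is the chance of starting the
pair with a non-urgent job, and $g_j$ is the expected price of the cheaper way
to continue.

\section{Extensions}\label{sec:extensions}

\subsection{Probabilistic Classifiers}

The proof allows the $p_j$ to be arbitrary numbers in $[0,1]$.
Theorem~\ref{thm:main} and Corollary~\ref{cor:value} thus apply as they stand
to a classifier that reports probabilities, as in \cite[Section~5.1]{chs}. The
only requirement is that, given the reports, jobs are urgent independently with
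the reported probabilities.

\subsection{Preemption at Any Time}

Suppose that a policy may idle and may split each job into any finite number of
pieces. A weight is still revealed once its job has received $\alpha$ units of
work.

\begin{corollary}
The $\beta$-threshold rule remains optimal in this larger class of policies.
\end{corollary}

\begin{proof}
Read ``open'' as ``reach the $\alpha$-point of'' and ``finish'' as ``reach the
completion time of.'' Idle time turns \eqref{eq:pairs} into a lower bound on
the cost. The entries for $D_{ab}$ and $D_{ba}$ in the table become lower
bounds, and hence so do the regrets. Part~(i) uses only lower bounds, so it
still applies. The cost of the rule is unchanged.
\end{proof}

\section{Discussion and Future Directions}\label{sec:discussion}

The $\beta$-threshold rule is optimal because it makes no compromise between
pairs: each pair has the least expected regret that it could have under any
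policy. The sorted opening order, the immediate completion of urgent jobs and
the value of $\beta$ are all justified by the single inequality
\eqref{eq:goal}.

Two features of the model keep the proof short. First, with two priority
classes, the job opened first has either the largest possible weight or the
smallest, which is why the bound is a product. With more classes,
\eqref{eq:pairs} still holds, but intermediate weights add terms to the two-job
comparison. Second, all jobs wait for one machine from time $0$, so any work on
one job delays every other unfinished job. This fails with release dates or
parallel machines. It would be interesting to know whether a version of
\eqref{eq:goal} still gives useful guarantees in those settings.

\begin{thebibliography}{99}

\bibitem{buld}
F.~Buld. Exact competitive ratios of index rules for scheduling with obligatory
testing. arXiv:2610.40554, 2026.

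\bibitem{chs}
W.-H. Cho, S.~Henderson, and D.~Shmoys. Scheduling with predictions.
arXiv:2212.10433, 2022.

\bibitem{del}
K.~Dogeas, T.~Erlebach, and Y.-C. Liang. Scheduling with obligatory tests.
arXiv:2406.16734, 2024.

\bibitem{gittins}
J.~C. Gittins. Bandit processes and dynamic allocation indices.
\textit{Journal of the Royal Statistical Society, Series B}, 41(2):148--177,
1979.

\bibitem{lms}
R.~Levi, T.~Magnanti, and Y.~Shaposhnik. Scheduling with testing of
heterogeneous jobs. \textit{Management Science}, 2024.

\bibitem{mv}
N.~Megow and T.~Vredeveld. A tight 2-approximation for preemptive stochastic
scheduling. \textit{Mathematics of Operations Research}, 39(4):1297--1310,
2014.

\bibitem{mpt}
R.~Motwani, S.~Phillips, and E.~Torng. Nonclairvoyant scheduling.
\textit{Theoretical Computer Science}, 130(1):17--47, 1994.

\bibitem{schrage}
L.~Schrage. A proof of the optimality of the shortest remaining processing time
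discipline. \textit{Operations Research}, 16(3):687--690, 1968.

\bibitem{st}
Z.~Scully and A.~Terenin. The Gittins index: A design principle for
decision-making under uncertainty. arXiv:2506.10872, 2025.

\bibitem{sevcik}
K.~C. Sevcik. Scheduling for minimum total loss using service time
distributions. \textit{Journal of the ACM}, 21(1):66--75, 1974.

\bibitem{svw}
J.~H. Shen, E.~Vitercik, and A.~Wikum. Algorithms with calibrated machine
learning predictions. In \textit{International Conference on Machine Learning},
2025. arXiv:2502.02861.

\bibitem{smith}
W.~E. Smith. Various optimizers for single-stage production.
\textit{Naval Research Logistics Quarterly}, 3:59--66, 1956.

\bibitem{tsitsiklis}
J.~N. Tsitsiklis. A short proof of the Gittins index theorem.
\textit{Annals of Applied Probability}, 4(1):194--199, 1994.

\bibitem{weber}
R.~Weber. On the Gittins index for multiarmed bandits.
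\textit{Annals of Applied Probability}, 2(4):1024--1033, 1992.

\bibitem{weiss}
G.~Weiss. On almost optimal priority rules for preemptive scheduling of
stochastic jobs on parallel machines.
\textit{Advances in Applied Probability}, 27(3):821--839, 1995.

\end{thebibliography}

\end{document}
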